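\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\lb}[1]{\underline{#1}}
\providecommand{\ub}[1]{\overline{#1}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}

\title{Truncated Inference without Martingales:\\ A Short Convergence Proof for Latent Variable Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Zach and Le introduced majorization-minimization methods that stop the
  inference of latent variables as soon as a duality gap test is passed. We
  give a short, self-contained proof of their convergence result for the two
  full-batch methods and for the stochastic method, with no additional
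  assumption. The stochastic case needs neither a martingale convergence
  theorem nor a Lipschitz gradient of the objective. We take expectations
  once, and then observe that every late iterate is close to an iterate with
  a small surrogate gradient. This also supplies a step that is missing from
  the original argument.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This note concerns objectives that are themselves defined by a minimization
over latent variables,
\begin{align}
  J(\theta) = \min_{\vu} \ub{J}(\theta,\vu).
  \label{eq:objective}
\end{align}
In learning and estimation there is usually one latent variable per data
point, so that $\vu=(u_1,\dotsc,u_N)$ and
\begin{align}
  \ub{J}(\theta,\vu) = \frac1N \sum\nolimits_{i=1}^N \ub{J}_i(\theta,u_i).
  \label{eq:sum}
\end{align}
Zach and Le~\cite{zach2020} solve the inner problem only approximately, and use
a dual lower bound to decide when to stop. Their main result is that the
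resulting methods converge. It has three parts:
\begin{enumerate}
\item For relaxed generalized majorization-minimization (ReGeMM) the gap
  between the bounds vanishes. For smooth surrogates $\ub{J}(\cdot,\vu)$ so
  does the surrogate gradient, and accumulation points are stationary
  \cite[Prop.~1, App.~A]{zach2020}.
\item For sufficient descent majorization-minimization (SuDeMM) the surrogate
  gradient vanishes \cite[Prop.~2]{zach2020}.
\item For stochastic SuDeMM with bounded iterates, almost surely the surrogate
  gradient vanishes and accumulation points are stationary
  \cite[App.~C]{zach2020}.
\end{enumerate}
We prove all three parts, as Propositions~\ref{prop:regemm}--\ref{prop:stoch}.
The first reduces to one two-sided inequality (Section~\ref{sec:regemm}). The
second already has a very short proof, which we keep
(Section~\ref{sec:sudemm}). The main simplification concerns the third and
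hardest part (Section~\ref{sec:stoch}). Its original proof uses a telescoping
estimate, a compensation lemma, an auxiliary supermartingale and the
supermartingale convergence theorem. We keep only a telescoping estimate, and
finish with one application of the triangle inequality. Moreover, the last
step of the original proof justifies only a vanishing \emph{limit inferior} of
the gradient norms (see the appendix), whereas ours gives the claimed limit.

\section{Related Work}
\label{sec:related}

ReGeMM descends from generalized majorization-minimization~\cite{parizi2019},
where a vanishing gap is obtained by summing the decrease of the upper bounds.
The analysis in~\cite{zach2020} is the closest earlier work, and we know of no
later proof of its results. Summing a descent inequality in expectation is
standard~\cite{bottou2018}, and is also done in~\cite{zach2020}.

Almost sure convergence of the gradients in stochastic gradient descent is
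shown in~\cite{bertsekas2000}. The simplest proof we know is due to
Orabona~\cite{orabona2020} (see also~\cite{liu2022}). It combines convergence
of the noise martingale with a lemma on real sequences, earlier forms of which
appear in~\cite{alber1998,mairal2013}. Li and Milzarek~\cite{li2022} combine
martingale convergence with an argument about crossings between two gradient
levels. Both routes need a Lipschitz continuous measure of stationarity, and
the gradient of Eq.~\ref{eq:objective} need not be even locally Lipschitz (see
the appendix). On the other hand, they do not assume bounded iterates, which
we do, following~\cite{zach2020}. Localized analyses for H\"older continuous
gradients are given in~\cite{dereich2021,patel2021}.

Our ingredients are classical. Comparing an iterate with the first later one
that has a small gradient is a device from trust-region
theory~\cite[Thm.~6.4.6]{conn2000}, which also inspired~\cite{li2022}. We use
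it only to compare accumulation points, so one level suffices and no modulus
of continuity appears. Eq.~\ref{eq:model} below is the upper half of the
inexact oracle condition in~\cite{devolder2014}. Lemma~\ref{lem:limit} is a
version of Danskin's theorem~\cite{danskin1967}, and its proof is the usual
one for closedness of the subdifferential~\cite{rockafellar1970}. No result
from these works is needed below.

\section{Gradients of Nearly Tight Upper Bounds}
\label{sec:setting}

\paragraph{General setting}
As in~\cite{zach2020}, the function $J:\mathbb{R}^d\to\mathbb{R}_{\ge0}$ in
Eq.~\ref{eq:objective} is differentiable, and so is $\ub{J}(\cdot,\vu)$ for
each feasible $\vu$. We call the surrogates \emph{smooth} if there is an $L>0$
such that
\begin{align}
  \ub{J}(\theta+h,\vu) \le \ub{J}(\theta,\vu)
  + \nabla_\theta\ub{J}(\theta,\vu)^T h + \tfrac{L}{2}\norm{h}^2
  \qquad\text{for all } \theta,h,\vu.
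  \label{eq:smooth}
\end{align}
This holds in particular if every $\ub{J}(\cdot,\vu)$ has an $L$-Lipschitz
gradient. Since $J\le\ub{J}$, smoothness gives
\begin{align}
  0 \le J(\theta+h) \le \ub{J}(\theta,\vu)
  + \nabla_\theta\ub{J}(\theta,\vu)^T h + \tfrac{L}{2}\norm{h}^2,
  \label{eq:model}
\end{align}
and the choice $h=-\nabla_\theta\ub{J}(\theta,\vu)/L$ yields
\begin{align}
  \norm{\nabla_\theta\ub{J}(\theta,\vu)}^2 \le 2L\,\ub{J}(\theta,\vu).
  \label{eq:selfbound}
\end{align}

\begin{lemma}
  \label{lem:limit}
  Let the surrogates be smooth. If $\theta_k\to\theta^*$ and
  $\ub{J}(\theta_k,\vu_k)-J(\theta_k)\to0$, then
  $\nabla_\theta\ub{J}(\theta_k,\vu_k)\to\nabla J(\theta^*)$.
\end{lemma}
\begin{proof}
  We have $\ub{J}(\theta_k,\vu_k)\to J(\theta^*)$, so the gradients are
  bounded by Eq.~\ref{eq:selfbound}. By Eq.~\ref{eq:model}, each of their
  accumulation points $G$ satisfies
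  $J(\theta^*+h)\le J(\theta^*)+G^Th+\frac L2\norm{h}^2$ for all $h$. The two
  sides touch at $h=0$ and are differentiable there, hence
  $G=\nabla J(\theta^*)$.
\end{proof}

\paragraph{The common form of the methods}
The initial point $\theta_1$ is fixed. Round $t\ge1$ starts at $\theta_t$
(denoted $\theta^{(t-1)}$ in~\cite{zach2020}), infers latent variables $\vu_t$
that pass a test, and moves to $\theta_{t+1}$. We abbreviate
\begin{align*}
  U_t := \ub{J}(\theta_t,\vu_t), \qquad
  G_t := \nabla_\theta\ub{J}(\theta_t,\vu_t), \qquad
  \eps_t := U_t - J(\theta_t) \ge 0.
\end{align*}
The full-batch tests also involve a dual value $B_t\le J(\theta_t)$. Convexity
and strong duality of the inner problem serve in~\cite{zach2020} to find
values that pass the tests. They play no role in the convergence of a run, and
we do not use them. Lemma~\ref{lem:limit} shows that, for smooth surrogates,
\begin{align}
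  \eps_t\to0 \text{ and } G_t\to0 \quad\Longrightarrow\quad
  \nabla J(\theta^*)=0 \text{ at every accumulation point $\theta^*$ of } (\theta_t).
  \label{eq:stationary}
\end{align}

\section{Relaxed Generalized Majorization-Minimization}
\label{sec:regemm}

ReGeMM fixes $\eta\in(0,1)$ and $U_0=\ub{J}(\theta_1,\vu_0)$ for some initial
$\vu_0$. Its test is
\begin{align}
  U_t \le \eta B_t + (1-\eta)U_{t-1},
  \label{eq:regemm}
\end{align}
and the gap of interest is $c_t:=U_{t-1}-B_t$. The update may be any point
with $\ub{J}(\theta_{t+1},\vu_t)\le U_t$. We say that the updates have
\emph{descent factor} $\kappa>0$ if
\begin{align}
  \ub{J}(\theta_{t+1},\vu_t) \le U_t - \tfrac{\kappa}{2L}\norm{G_t}^2
  \qquad\text{for all } t.
  \label{eq:descent}
\end{align}
By Eq.~\ref{eq:smooth} the gradient step $\theta_{t+1}=\theta_t-G_t/L$ has
descent factor $1$, and therefore so does exact minimization of
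$\ub{J}(\cdot,\vu_t)$.

\begin{proposition}
  \label{prop:regemm}
  For ReGeMM, $c_t\to0$ and $\ub{J}(\theta_{t+1},\vu_t)-J(\theta_{t+1})\to0$.
  If the surrogates are smooth and the updates have a descent factor
  $\kappa>0$, then $G_t\to0$ and every accumulation point of $(\theta_t)$ is
  stationary for $J$.
\end{proposition}
\begin{proof}
  Eq.~\ref{eq:regemm} and $B_t\le U_t$ say precisely that
  \begin{align*}
    \eta\, c_t \le U_{t-1}-U_t \le c_t.
  \end{align*}
  As $\eta<1$, this forces $c_t\ge0$. So the non-negative sequence $(U_t)$ is
  non-increasing, its differences tend to zero, and $c_t\to0$. In the chain
  \begin{align*}
    B_{t+1} \le J(\theta_{t+1}) \le \ub{J}(\theta_{t+1},\vu_t) \le U_t
  \end{align*}
  the ends differ by $c_{t+1}$, so all three gaps vanish. Under
  Eq.~\ref{eq:descent} the last gap is at least
  $\frac{\kappa}{2L}\norm{G_t}^2$, hence $G_t\to0$. Since
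  $\eps_t\le U_t-B_t\le c_t$, Eq.~\ref{eq:stationary} applies.
\end{proof}

\section{Sufficient Descent Majorization-Minimization}
\label{sec:sudemm}

SuDeMM assumes smooth surrogates, fixes $\rho\in(0,1)$ and uses the test
\begin{align}
  U_t - B_t \le \tfrac{\rho}{2L}\norm{G_t}^2.
  \label{eq:sudemm}
\end{align}
It then takes the gradient step. We allow any updates with a descent factor
$\kappa>\rho$. The inequality in the following proof is the one
in~\cite{zach2020}.

\begin{proposition}
  \label{prop:sudemm}
  For SuDeMM, $G_t\to0$ and every accumulation point of $(\theta_t)$ is
  stationary for $J$.
\end{proposition}
\begin{proof}
  Eqs.~\ref{eq:descent} and~\ref{eq:sudemm} give
  $0\le J(\theta_{t+1})\le J(\theta_t)-\frac{\kappa-\rho}{2L}\norm{G_t}^2$.
  Hence $J(\theta_t)$ converges and $G_t\to0$. Then $\eps_t\to0$ by
  Eq.~\ref{eq:sudemm}, and Eq.~\ref{eq:stationary} applies.
\end{proof}

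\subsection{The stochastic method}
\label{sec:stoch}

Now let $\ub{J}$ be as in Eq.~\ref{eq:sum}, let every $\ub{J}_i(\cdot,u)$ have
an $L$-Lipschitz gradient, and put $J_i:=\min_u\ub{J}_i(\cdot,u)$. The method
uses fixed positive sequences with
\begin{align*}
  \sum\nolimits_t\alpha_t=\infty, \qquad
  \sum\nolimits_t\alpha_t^2<\infty, \qquad
  \sum\nolimits_t\rho_t<\infty.
\end{align*}
Let $u_{t,i}$ be the latent variable that inference returns in round $t$ if
term $i$ is drawn, and let $g_{t,i}:=\nabla_\theta\ub{J}_i(\theta_t,u_{t,i})$.
The test bounds the duality gap of this term by
$\frac{\rho_t}{2}\norm{g_{t,i}}^2$, and therefore
\begin{align}
  \ub{J}_i(\theta_t,u_{t,i}) \le J_i(\theta_t) + \tfrac{\rho_t}{2}\norm{g_{t,i}}^2.
  \label{eq:stoch_test}
\end{align}
Put $\vu_t:=(u_{t,1},\dotsc,u_{t,N})$, so that $G_t=\frac1N\sum_i g_{t,i}$. An
index $i_t$ is drawn uniformly, independently of $\vu_t$ and of all earlier
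rounds, and
\begin{align*}
  \theta_{t+1} = \theta_t - \alpha_t\, g_{t,i_t}.
\end{align*}
Only the entry $u_{t,i_t}$ is actually computed. The other entries serve to
define $G_t$, the conditional mean of $g_{t,i_t}$.

In~\cite{zach2020} the iterates are assumed to be bounded, and boundedness of
the gradients is stated as a consequence. Because the latent variables change
from round to round, we include a proof.

\begin{lemma}
  \label{lem:bounded}
  On any run with bounded $(\theta_t)$ we have $\sup_{t,i}\norm{g_{t,i}}<\infty$.
\end{lemma}
\begin{proof}
  Fix a feasible $\vw$ and let
  $q_{t,i}:=\sum_{j\ne i}\nabla_\theta\ub{J}_j(\theta_t,w_j)$. Apply
  Eq.~\ref{eq:selfbound} to $\vw$ with its $i$-th entry replaced by $u_{t,i}$.
  Together with Eq.~\ref{eq:stoch_test} and $J_i\le\ub{J}_i(\cdot,w_i)$ this gives
  \begin{align*}
    \norm{g_{t,i}+q_{t,i}}^2 \le 2LN^2\,\ub{J}(\theta_t,\vw) + LN\rho_t\norm{g_{t,i}}^2.
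  \end{align*}
  By continuity, $q_{t,i}$ and $\ub{J}(\theta_t,\vw)$ are bounded. Thus
  $\norm{g_{t,i}}\le C+\sqrt{LN\rho_t}\,\norm{g_{t,i}}$ for a constant $C$,
  and the claim follows from $\rho_t\to0$.
\end{proof}

\begin{proposition}
  \label{prop:stoch}
  For stochastic SuDeMM the following holds with probability one: if
  $(\theta_t)$ is bounded, then $G_t\to0$ and every accumulation point of
  $(\theta_t)$ is stationary for $J$.
\end{proposition}
\begin{proof}
  Fix $M\in\mathbb{N}$, and let $I_t$ be the indicator of the event that
  $\norm{g_{r,i}}\le M$ for all $r\le t$ and all $i$. On this event,
  averaging Eq.~\ref{eq:stoch_test} over $i$ gives $\eps_t\le\rho_tM^2/2$.
  Using $I_{t+1}\le I_t$ and Eq.~\ref{eq:model} with $h=-\alpha_tg_{t,i_t}$ we
  obtain
  \begin{align*}
    0 \le I_{t+1}J(\theta_{t+1}) \le I_tJ(\theta_t) - \alpha_tI_t\,G_t^Tg_{t,i_t}
    + \tfrac{M^2}{2}(\rho_t+L\alpha_t^2).
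  \end{align*}
  For each $t$ these terms are bounded random variables, since $I_t=1$ implies
  $\norm{\theta_t-\theta_1}\le M\sum_{r<t}\alpha_r$. Both $I_t$ and $G_t$ are
  determined before $i_t$ is drawn. Taking expectations and summing therefore
  yields
  \begin{align*}
    \mathbb{E}\Big[\sum\nolimits_t\alpha_tI_t\norm{G_t}^2\Big]
    \le J(\theta_1) + \tfrac{M^2}{2}\sum\nolimits_t(\rho_t+L\alpha_t^2) < \infty.
  \end{align*}
  So almost surely the series in brackets is finite for every
  $M\in\mathbb{N}$. Fix a bounded run with this property. By
  Lemma~\ref{lem:bounded} we can choose $M$ such that all $I_t$ equal one.
  Then $\sum_t\alpha_t\norm{G_t}^2<\infty$ and $\eps_t\to0$.

  Let $\delta>0$, and let $s(t)$ be the first round $s\ge t$ with
  $\norm{G_s}\le\delta$. It exists because $\sum_t\alpha_t=\infty$. Since
  $\norm{G_r}>\delta$ for $t\le r<s(t)$,
  \begin{align}
    \norm{\theta_{s(t)}-\theta_t} \le M\sum_{t\le r<s(t)}\alpha_r
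    \le \frac{M}{\delta^2}\sum_{r\ge t}\alpha_r\norm{G_r}^2
    \longrightarrow 0 \qquad (t\to\infty).
    \label{eq:jump}
  \end{align}
  Hence $\theta_{t_k}\to\theta^*$ implies $\theta_{s(t_k)}\to\theta^*$, and
  Lemma~\ref{lem:limit}, applied to both sequences, gives
  \begin{align*}
    \lim\nolimits_k\norm{G_{t_k}} = \norm{\nabla J(\theta^*)}
    = \lim\nolimits_k\norm{G_{s(t_k)}} \le \delta.
  \end{align*}
  As $\delta$ is arbitrary, $\nabla J(\theta^*)=0$ and $G_{t_k}\to0$. Every
  subsequence of the bounded sequence $(\theta_t)$ contains such a convergent
  subsequence, so $G_t\to0$.
\end{proof}

The bound on the iterates may depend on the run. In particular, if the
iterates are almost surely bounded, then both conclusions hold almost surely.

\section{Applications}
\label{sec:applications}

\paragraph{The gradient of the true objective}
Let the surrogates be smooth, and let $\vu^*(\theta)$ attain the minimum in
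Eq.~\ref{eq:objective}. For a constant sequence, Lemma~\ref{lem:limit} gives
$\nabla J(\theta)=\nabla_\theta\ub{J}(\theta,\vu^*(\theta))$. With
$\vu_k=\vu^*(\theta_k)$ it then shows that $\nabla J$ is continuous. On
bounded runs, the stationarity statements in all three propositions therefore
imply $\nabla J(\theta_t)\to0$.

\paragraph{The gradient after the update}
The main text of~\cite{zach2020} states the ReGeMM result for
$\nabla_\theta\ub{J}(\theta_{t+1},\vu_t)$. This vector is zero after exact
minimization. After a gradient step on a surrogate with $L$-Lipschitz
gradient, its norm is at most $2\norm{G_t}$, which tends to zero by
Proposition~\ref{prop:regemm}.

\paragraph{Mini-batches}
For uniformly drawn batches of a fixed size, regard each possible batch
average as one term in Eq.~\ref{eq:sum}, with its own copy of the latent
variables. This changes neither $J$ nor $L$, so Proposition~\ref{prop:stoch}
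applies.

\section{Conclusion}

The convergence of truncated inference rests on the quadratic upper bound in
Eq.~\ref{eq:model}. Evaluated at the next iterate it gives descent, and in the
limit it identifies the surrogate gradient with the true one. In the
stochastic method, the rounds with a large mean gradient contribute a finite
total path length (Eq.~\ref{eq:jump}), so they cannot create an accumulation
point of their own. Beyond taking expectations, the only probabilistic fact
needed is that a non-negative series with summable means is almost surely
finite.

\appendix

\section{Two steps in the original stochastic analysis}

The following examples are not used in our proofs. They explain why the
analysis in~\cite[App.~C]{zach2020} needs a further argument, and why the
usual one does not apply directly.

That analysis ends by inferring $G_t\to0$ from
$\sum_t\alpha_t\norm{G_t}^2<\infty$ and $\sum_t\alpha_t=\infty$. These two
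facts give only $\liminf_t\norm{G_t}=0$. For example, take $\alpha_t=1/t$, and
let $\norm{G_t}$ be one if $t$ is a perfect square and zero otherwise.

The usual way to pass to the limit uses a Lipschitz gradient of $J$, which
\cite{zach2020} lists as a consequence of its assumptions. However, consider
$d=N=1$, $u\in\mathbb{R}$ and
\begin{align*}
  \ub{J}(\theta,u) = \tfrac12(\theta-u)^2+\tfrac14(u^2-1)^2
  = \tfrac12\theta^2-\theta u+\tfrac14u^4+\tfrac14.
\end{align*}
This function is non-negative, convex in $u$, and has a $1$-Lipschitz gradient
in $\theta$. The inner minimizer is $u=\sqrt[3]{\theta}$, so
$J(\theta)=\frac12\theta^2-\frac34|\theta|^{4/3}+\frac14$ is differentiable.
Its derivative $\theta-\sqrt[3]{\theta}$ is not Lipschitz near zero.

\end{document}
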